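# GROWTH AND SATURATION OF DIVERSITY IN COMMUNITIES WITH RANDOM GAUSSIAN PAYOFFS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many strategies can coexist in a stable, fully specialized community of $N$ agents whose $s\times s$ payoff matrix is random. The agents follow the generalized replicator dynamics of Borkar, Jain and Rangarajan. For independent, identically distributed payoffs with any law, the probability that $e\sqrt N$ or more strategies can coexist is at most $1/(5N)$. For independent standard Gaussian payoffs we determine the largest possible number to leading order, in probability, as $N$ and $s$ tend to infinity at arbitrary relative rates. It is $e\sqrt N$ until $N$ reaches the order of $(\log s/\log\log s)^{2/3}$. After an explicit crossover it remains at $e\,[3\pi\log s/(2\log\log s)]^{1/3}$, however large the community becomes. We also find the exponential growth rate of the number of stable configurations at each fixed fraction of this maximum.

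## I. INTRODUCTION

Large societies tend to sustain more occupations than small ones. Adam Smith's explanation was that the division of labour is limited by the extent of the market. A model in which specialization arises dynamically ought to make this quantitative. It should say how fast the number of occupations can grow with the population, and whether the growth ever stops.

We take up this question in the model of Borkar, Jain and Rangarajan [1]. There are $N\ge2$ agents and $s$ strategies, and $a_{ij}$ is the payoff of strategy $i$ against strategy $j$. Agent $\alpha$ uses a mixed strategy $\mathbf p^\alpha$, which evolves by the generalized replicator dynamics (GRD)

$$
\dot p_i^\alpha=p_i^\alpha\sum_{\alpha'\ne\alpha}\left[(A\mathbf p^{\alpha'})_i-\mathbf p^\alpha\cdot A\mathbf p^{\alpha'}\right].\tag{1.1}
$$

A corner is a state in which every agent uses a pure strategy. For $s\le3$, Ref. [1] gives inequalities on $A$ under which every stable corner of a sufficiently large community contains all the strategies. It also reports experiments with random $3\times3$ matrices, in which stable corners usually exist.

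Here we offer the community a large stock of strategies with random payoffs. We ask for the largest number $K$ of them that can be in use at a stable corner, as a function of both $N$ and $s$.

The closest earlier results concern equilibria with one or two strategies. Stanford [2] found the limiting distribution of the number of pure equilibria of a random symmetric bimatrix game, which is our case $N=2$. Hart, Rinott and Weiss [3] counted evolutionarily stable strategies with two-point support, by methods related to the random polygons of Rényi and Sulanke [4]. From [3] we take three devices: permuting rows, conditioning on the rows of the support, and using the independence of disjoint supports. Larger supports of evolutionarily stable strategies were studied by Haigh [5] and others (see the survey [6]), but that notion of stability involves no community size. To our knowledge the dependence of diversity on $N$ in random games of the form (1.1) has not been determined before. It requires estimates that remain sharp as the support grows and that are uniform in $N$.

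Section II fixes notation and proves a bound valid for every payoff distribution. Section III treats Gaussian payoffs, first for fixed $N$ and then for large $N$. Section IV discusses the results and their limits. The longer proofs are in the appendices.

## II. STABLE CORNERS; A BOUND FOR ALL PAYOFF DISTRIBUTIONS

### A. Preliminaries

**Corners and their diversity**

As in [1], we identify corners that differ only in the names of the agents. A corner is then a vector $n=(n_1,\dots,n_s)$ of nonnegative integers with sum $N$. Its *support* is $\{j:n_j>0\}$, and its *diversity* is the size of its support.

We use the known fact that a corner is asymptotically stable under (1.1) if and only if it is a strict Nash equilibrium ([7]; Theorem 3.1 of [1]). An agent using strategy $j$ faces the population $v_j=n-e_j$, where $e_j$ is the $j$th unit vector. Hence $n$ is stable exactly when

$$
(Av_j)_j>(Av_j)_i\qquad\text{for all $j$ in the support and all } i\ne j.\tag{2.1}
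$$

This condition involves only the columns of $A$ in the support. Let $Z_k$ be the number of stable corners of diversity $k$. Let $K$ be the largest $k$ with $Z_k>0$, and put $K=0$ if there is none.

**Conventions**

We write $|y|$ for the Euclidean norm, $|y|_1$ for the $\ell^1$ norm, $\hat y=y/|y|$, and $\mathbf 1=(1,\dots,1)$. The standard normal density and distribution function are $\phi$ and $\Phi$. The positive constants $c,C$ may change from line to line and may depend on parameters declared to be fixed. The notation $x\asymp y$ means $cy\le x\le Cy$.

### B. The square root bound

Let the entries of $A$ be independent and identically distributed, and fix a corner with support $T$ of size $k$. For each injection $\iota:T\to\{1,\dots,s\}$, consider the event that $\iota(j)$ is the unique best reply to $v_j$ for every $j\in T$. These events are disjoint, and permuting rows shows that they are equally likely. Therefore

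$$
\mathbb P(n\text{ stable})=\frac{\mathbb P(\text{the $v_j$ have unique, distinct best replies})}{s(s-1)\cdots(s-k+1)}.\tag{2.2}
$$

There are $\binom sk\binom{N-1}{k-1}$ corners of diversity $k$, so

$$
\mathbb E Z_k\le\frac1{k!}\binom{N-1}{k-1}\le\frac{N^{k-1}}{k!\,(k-1)!}\le\frac1{2\pi N}\left(\frac{e^2N}{k^2}\right)^k.\tag{2.3}
$$

For $k\ge e\sqrt N$, successive values of $N^{k-1}/(k!(k-1)!)$ have ratio at most $e^{-2}$. Their sum over this range is thus less than $1/(5N)$.

There is a similar bound in terms of $s$. Let $T$ be any $k$-subset of the support of a stable corner, and let $\iota$ be a permutation of $T$ other than the identity. Summing (2.1) with $i=\iota(j)$ gives $\sum_{j\in T}a_{jj}<\sum_{j\in T}a_{\iota(j)j}$, as in the usual price argument for the assignment problem. By symmetry, these inequalities all hold for a given $T$ with probability at most $1/k!$. Hence

$$
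\mathbb P(K\ge k)\le \frac{1}{k!}\binom sk\le\frac{1}{2\pi k}\left(\frac{e^2s}{k^2}\right)^k.
$$

We have obtained the following.

**Theorem 2.1.** For independent, identically distributed payoffs, and for all $N\ge2$ and $s$, (2.3) holds and

$$
\mathbb P(K\ge e\sqrt N)\le\frac1{5N},\qquad \mathbb P(K\ge e\sqrt s)\le\frac1{17\sqrt s}.
$$

## III. GAUSSIAN PAYOFFS: GROWTH AND SATURATION OF DIVERSITY

From now on the $a_{ij}$ are independent standard normal variables.

### A. Communities of fixed size

**Theorem 3.1.** For fixed $N\ge2$ and $s\to\infty$, the variables $Z_1,\dots,Z_N$ converge jointly in distribution to independent Poisson variables with means $\binom{N-1}{k-1}/k!$.

The proof is in Appendix A. For $N=2$ the means are $1$ and $1/2$, which recovers the limit law of [2]. The theorem also shows that the first bound in (2.3) cannot be lowered.

### B. Large communities

Let $\Gamma(\mu_1,\mu_2)$ be the maximum of $\exp(-\int f\log f)$ over probability densities $f$ on $[0,\infty)$ with mean at most $\mu_1$ and second moment at most $\mu_2^2$. The standard maximum entropy calculation (see [8]) gives

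$$
\log\Gamma(\mu_1,\mu_2)=\min_{\lambda_1,\lambda_2\ge0}\left[\lambda_1\mu_1+\lambda_2\mu_2^2+\log\int_0^\infty e^{-\lambda_1x-\lambda_2x^2}dx\right].\tag{3.1}
$$

The maximizing density is proportional to the integrand at the minimizing $\lambda_1,\lambda_2$. The function $\Gamma$ is homogeneous of degree one and nondecreasing in each argument. The exponential and half-normal densities give

$$
\Gamma=e\mu_1\quad\text{if }\mu_2\ge\sqrt2\,\mu_1,\qquad
\Gamma=\sqrt{\pi e/2}\;\mu_2\quad\text{if }\mu_1\ge\sqrt{2/\pi}\;\mu_2.\tag{3.2}
$$

Define

$$
R=\sqrt{\frac{3\log s}{\log\log s}},\qquad \nu(k)=e\,\Gamma\!\left(\frac N{k^2},\frac R{k^{3/2}}\right).\tag{3.3}
$$

For real $k>0$, the function $k^{3/2}\nu(k)$ is nonincreasing and $k^2\nu(k)$ is nondecreasing. There is therefore a unique $k_*$ with $\nu(k_*)=1$. It satisfies $k_*\le e\sqrt N$ and $k_*\asymp\min(\sqrt N,R^{2/3})$.

**Theorem 3.2.** Let the payoffs be independent standard normal variables, and let $N\to\infty$ and $s\to\infty$ at arbitrary relative rates. Then

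(*i*) $K/k_*\to1$ in probability;

(*ii*) if $k/k_*\to\kappa\in(0,1)$, then $Z_k^{1/k}-\nu(k)\to0$ in probability.

By (3.2) there are three cases.

*Case 1 (growth):* $N\le(e/2)^{2/3}R^{4/3}$. Here
$$k_*=e\sqrt N.$$

*Case 2 (saturation):* $N\ge\sqrt e\,(2/\pi)^{1/3}R^{4/3}$. Here
$$k_*=e\left(\frac{3\pi\log s}{2\log\log s}\right)^{1/3}.$$

*Case 3 (crossover):* $N/R^{4/3}$ lies between these two constants, which are about $1.23$ and $1.42$. Both multipliers in (3.1) are then positive at $k_*$.

Thus Gaussian payoffs attain the bound of Theorem 2.1, constant included, up to a definite community size. Beyond the crossover, further agents add no diversity to leading order.

### C. Counting stable corners

Theorem 3.2 follows from three lemmas, proved in Appendices B, C and D. For a corner of diversity $k\ge2$, put

$$
\theta(n)=\min\left\{1,\frac{R_k}{|n|}\right\},\qquad R_k=\sqrt{\frac{\log s}{\log k}}.
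$$

**Lemma 3.3.** Uniformly over corners of diversity $k\le e\sqrt{\min(N,s)}$, as $k\to\infty$,
$$\mathbb P(n\text{ stable})\le e^{o(k)}s^{-k}\theta(n)^{k-1}.$$

The form of this estimate was suggested by two known facts, neither of which is used in the proof. Maxima of $s$ Gaussian samples in nearby directions decouple at angles of order $(\log s)^{-1/2}$ [9]. Also, $k$ draws from a Poisson–Dirichlet distribution with parameters $(\theta,0)$ are distinct with probability $\theta^{k-1}$ [10].

For fixed $\Lambda>1$, call a corner of diversity $k$ *balanced* if its nonzero components lie in $[N/(\Lambda k),\Lambda N/k]$. For a $k$-set $T$, let $E_T$ be the event that some balanced corner with support $T$ is stable.

**Lemma 3.4.** Fix $\Lambda$, and let $N,s\to\infty$ with $k/k_*\to\kappa\in(0,1)$. Then

(*i*) $\mathbb P(E_T)\ge e^{-o(k)}s^{-k}\sum_n\theta(n)^{k-1}$, where the sum is over balanced corners with support $T$;

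(*ii*) the sum of $\mathbb P(E_T\cap E_{T'})$ over distinct intersecting $k$-sets $T,T'$ tends to zero.

**Lemma 3.5.** For large $s$, the sum of $\min(1,R/|n|)^{k-1}$ over corners with a given support of size $k$ is at most $k^2\,k!\,\nu(k)^k$. In the limit of Lemma 3.4, for each $\varepsilon\in(0,1)$ there is a $\Lambda$ such that the balanced corners eventually contribute at least $k!\,[(1-\varepsilon)\nu(k)]^k$.

**Proof of Theorem 3.2:** Since $R^{2/3}=(\log s)^{1/3+o(1)}$, we have $R_k\le(1+o(1))R$ when $k\ge cR^{2/3}$, and $R_k\ge(1-o(1))R$ when $k\le CR^{2/3}$.

We first show that, uniformly for $ck_*\le k\le e\sqrt{\min(N,s)}$,

$$
\mathbb EZ_k\le e^{o(k)}\nu(k)^k.\tag{3.4}
$$

If $R\sqrt k\ge\sqrt2N$, then $\nu(k)=e^2N/k^2$ and (2.3) applies. Otherwise, $k\ge c\min(\sqrt N,R^{2/3})$ forces $k\ge cR^{2/3}$. Then (3.4) follows from Lemmas 3.3 and 3.5 on summing over the $\binom sk$ supports.

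For $k\ge(1+\varepsilon)k_*$ we have $\nu(k)\le(1+\varepsilon)^{-3/2}$. Summing (3.4), and using Theorem 2.1 for the larger values of $k$, gives $\mathbb P(K\ge(1+\varepsilon)k_*)\to0$. Markov's inequality and (3.4) give the upper bound in (*ii*).

Now let $k/k_*\to\kappa\in(0,1)$, so that $\kappa^{-3/2}-o(1)\le\nu(k)\le\kappa^{-2}+o(1)$. Let $Y$ be the number of events $E_T$ that occur. For small $\varepsilon$ and suitable $\Lambda$, Lemmas 3.4(*i*) and 3.5 give

$$
\mathbb EY\ge e^{-o(k)}[(1-\varepsilon)\nu(k)]^k\to\infty.
$$

Events with disjoint supports are independent, so $\operatorname{Var}Y\le\mathbb EY+o(1)$ by Lemma 3.4(*ii*). Hence $Z_k\ge Y\ge\mathbb EY/2$ with probability tending to one. Letting $\varepsilon\to0$ proves (*ii*), and letting $\kappa\to1$ completes (*i*). $\Box$

## IV. DISCUSSION AND CONCLUSIONS

The results can be read as follows.

(i) Ref. [1] observed that a community may have to be much larger than the number of strategies it keeps. With independent, identically distributed payoffs the requirement is at least quadratic. A stable corner with $k$ strategies is unlikely to exist unless $N>k^2/e^2$, whatever the stock of strategies (Theorem 2.1).

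(ii) For Gaussian payoffs and a large enough stock, this requirement is sharp to leading order. With a given large stock, however, diversity saturates (Theorem 3.2). Equation (2.2) shows the reason. Stability needs the populations $n-e_j$, which differ by a single agent, to have different best replies. In a larger community these populations look more alike, and this eventually offsets the growth in the number of corners.

(iii) For Gaussian payoffs, stable corners exist with probability tending to one whenever $N,s\to\infty$. This establishes for large $s$ the existence suggested by the experiments of [1] at $s=3$. Such corners are in fact numerous. For $k/k_*\to\kappa\in(0,1)$, their number is $e^{o(k)}(k_*/k)^{2k}$ when $N/R^{4/3}\to0$, and $e^{o(k)}(k_*/k)^{3k/2}$ when $N/R^{4/3}\to\infty$.

(iv) Theorem 3.2 is asymptotic, and the iterated logarithm makes it unsuitable as a numerical approximation for modest $s$. Our results also concern the existence and number of stable corners, and say nothing about their basins of attraction. The diversity reached from a typical initial condition remains open. So does the analogue of Theorem 3.2 for other distributions, where [3] suggests a strong dependence on the tails.

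## APPENDIX A

We record two estimates that are also needed later, and then prove Theorem 3.1. Throughout the appendices, $b=\sqrt{2\log s}$.

Let $\mathcal H$ be the event that all $|a_{ij}|\le b^2$, and that
$$\max_i(Av)_i\ge b-10(\log b)/b$$
for every unit vector $v$ with at most $b$ nonzero coordinates. For large $s$,

$$
\mathbb P(\mathcal H^c)\le e^{-b^4/4}.\tag{A1}
$$

Indeed, the first condition fails with probability at most $2s^2e^{-b^4/2}$. For the second, take a $b^{-4}$-net of the unit sphere on each support, with at most $e^{b^3}$ points in all. At a given net point, all $s$ rows fall below $b-9(\log b)/b$ with probability at most $e^{-b^7}$. Under the first condition, passing to the net changes each $(Av)_i$ by at most $1/b$.

Call a row $a$ *high* for a unit vector $v$ if $a\cdot v\ge b-11(\log b)/b$. Apply the Gaussian tail bound to $a\cdot(v+v')$, whose variance is $4-|v-v'|^2$. This gives

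$$
\mathbb P(a\text{ is high for both $v$ and }v')\le s^{-1}b^{11}e^{-b^2|v-v'|^2/10}.\tag{A2}
$$

The case $v=v'$ is included. On $\mathcal H$, if a corner has diversity at most $b$, the best reply to each $v_j$ is high for $\hat v_j$.

**Proof of Theorem 3.1:** For fixed $N$, distinct nonnegative integer vectors with sum $N-1$ have directions at distance at least $c$. By (A1) and (A2), the $v_j$ of any given corner have distinct best replies with probability $1-o(1)$. By (2.2), a corner of diversity $k$ is therefore stable with probability $(1+o(1))s^{-k}$.

A joint factorial moment of the $Z_k$ is a sum over tuples of distinct corners. By independence, tuples with disjoint supports give the required Poisson moment in the limit.

Consider the other tuples whose supports have a union of size $m$. There are $O(s^m)$ of them. On $\mathcal H$, stability of such a tuple requires $m$ specified rows to be high for specified directions. One of these rows must be high for two different directions, those of $n-e_j$ and $n'-e_j$. These tuples contribute $O(b^{11m}e^{-cb^2}+s^me^{-b^4/4})=o(1)$. The method of moments finishes the proof. $\Box$

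## APPENDIX B

This appendix proves Lemma 3.3. Take the support to be $\{1,\dots,k\}$, discard the other columns, and put

$$
\beta=\sqrt{2\log k},\qquad L=|n|,\qquad u=n/L,\qquad\tau=b/L.
$$

Then $\theta(n)=\min(1,\tau/\beta)$ and $L\ge N/\sqrt k\ge k^{3/2}/e^2$.

**An integral formula**

Write a row as $a=\xi u-g+\eta u$. Here $\xi\in\mathbb R$ and $g\in\mathbb R^k$ are independent standard Gaussians, and $\eta=u\cdot g$. Define the scores of the row by

$$
\sigma_j=\frac{a\cdot v_j}{1-u_j/L}=L\xi+W_j,\qquad W_j=\frac{g_j-\eta u_j}{1-u_j/L}.
$$

For large $k$, each $W_j$ has variance at most $2$. The $v_j$ are linearly independent, so $\sigma$ is a nondegenerate Gaussian vector. Let $F$ be its distribution function.

Let $t_j$ be the $j$th score of row $j$. Stability means that, for each $j$, every other row has $j$th score below $t_j$. The rows are independent, so on the event of stability $t$ has density $F(t)^{s-k}\prod_j\partial_jF(t)$.

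Write $t=L\rho\mathbf 1+x$ with $x\in X=\{x:\min_jx_j=0\}$. Then $dt=L\,d\rho\,dx$, where $dx$ is Lebesgue measure on the faces of $X$. Put $M=\max_j(W_j-x_j)$, and let $J$ be the maximizing index. We have

$$
F(t)=F_x(\rho):=\mathbb E\,\Phi(\rho-M/L).
$$

Let $Q$ be the law of $g$ reweighted in proportion to $\phi(\rho-M/L)$, and put $w_j=Q(J=j)$. Then $\partial_jF=F_x'(\rho)w_j/L$, and

$$
\mathbb P(n\text{ stable})=L^{1-k}\int_X\int_{\mathbb R}F_x^{\,s-k}(F_x')^k\prod_jw_j\;d\rho\,dx.\tag{B1}
$$

**Estimates for the weights**

Put $r=|\rho|/L$. The density of $Q$ relative to $\mathbb P$ is proportional to $\exp(\rho M/L-M^2/2L^2)$, and $|M|\le\max_j|W_j|$. By Jensen's inequality the normalizing constant is at least $e^{-Cr\beta-1}$. Also $\mathbb Ee^{2r|M|}\le2ke^{4r^2}$. The Cauchy–Schwarz inequality now gives, for any event $E$,

$$
Q(E)\le e^{C(\beta^2+r^2)}\,\mathbb P(E)^{1/2}.\tag{B2}
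$$

If $x_i=0$, then $J=j$ implies $W_j-W_i\ge x_j$. Hence

$$
w_j\le\min\{1,\;e^{C(\beta^2+r^2)-x_j^2/32}\}.\tag{B3}
$$

Call $j$ *regular* if $u_j\le k^{-1/4}$. All but at most $\sqrt k$ indices are regular. Let $\mathcal G$ be the event that $|\eta|$ and all the $|g_i|$ are at most $k^{1/20}$.

Suppose that $r\le C\beta$, that $j\ne l$ are regular, and that $\Delta=x_l-x_j$ satisfies $|\Delta|\le k^{1/20}$. With $\Delta'=\min(\Delta,0)$, we claim that

$$
w_j\ge(1-o(1))\,\mathbb E_Q\!\left[e^{\Delta g_l-\Delta'g_j-\Delta^2};\ J=l,\ \mathcal G\right].\tag{B4}
$$

To prove this, put $\delta=k^{-1/10}$ and apply to $\{J=l\}\cap\mathcal G$ the volume-preserving map

$$
(g_j,g_l)\mapsto(g_l-\Delta+\delta,\ g_j+\Delta').
$$

It changes $\eta$, and each $W_i$ with $i\ne j,l$, by $O(k^{-1/5})$. For $i=j,l$ we have $W_i=g_i+O(k^{-1/5})$ both before and after the map. So the new value of $W_j-x_j$ is $M+\delta+O(k^{-1/5})$, and all its competitors are at most $M+O(k^{-1/5})$. The image therefore lies in $\{J=j\}$.

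The reweighting factor changes by a factor $1+o(1)$. The logarithm of the Gaussian density changes by
$$\Delta g_l-\Delta'g_j-(\Delta^2+\Delta'^2)/2+o(1).$$
This proves (B4).

We shall compare the $w_j$ with weights $\pi_j=e^{-\gamma x_j}/\sum_le^{-\gamma x_l}$ on $m$ indices. The map $x\mapsto\pi$ takes $\mathbb R^m/\mathbb R\mathbf 1$ bijectively to the open simplex, with Jacobian $\gamma^{m-1}\prod_j\pi_j$. Thus

$$
\int\prod_j\pi_j\,dx=\frac{\gamma^{1-m}}{(m-1)!},\tag{B5}
$$

and under the normalized measure $\pi$ is uniform on the simplex.

**Proof of Lemma 3.3:** If $\tau\ge\beta$, use (2.2). Suppose then that $\tau<\beta$. Fix $\varepsilon\in(0,1/10)$ and put $\gamma=(1-\varepsilon)\beta$. We first prove

$$
\int_X\sup_{|\rho|\le2b}\prod_jw_j\,dx\le\frac{e^{o(k)}}{k!\,\gamma^k}.\tag{B6}
$$

Here $r\le2\beta$. Given $x$ and $\rho$, choose $j_0$ with $x_{j_0}=0$. Let $U$ consist of the $\lceil k^{1-\varepsilon}\rceil$ regular indices with the smallest $x_j$. Divide the indices into three classes:

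- *small* indices are those $j\ne j_0$ with $w_j\le\exp(-k^{\varepsilon/4})$;
- *exceptional* indices are $j_0$ and the non-small indices that are irregular or lie in $U$;
- *ordinary* indices are all the others.

There are $O(k^{1-\varepsilon})$ exceptional indices. By (B3), every non-small index has $x_j\le k^{1/20}$.

Let $j\ne l$ be ordinary, with $x_j\le x_l$. On $\{J=l\}\cap\mathcal G$ we have $g_l-\Delta\ge\max_{i\in U}g_i-1$. The event that $\mathcal G$ fails or that $\max_{i\in U}g_i<\gamma+1$ has probability at most $\exp(-k^{\varepsilon/2})$. By (B2), its $Q$-probability is $o(w_l)$. So (B4) gives

$$
w_je^{\gamma x_j}\ge(1-o(1))\,w_le^{\gamma x_l}.
$$

Define $\pi$ on the $m$ ordinary indices, and let $z_l$ be the minimum of $w_j/\pi_j$ over ordinary $j$ with $x_j\le x_l$. Then $w_l\le(1+o(1))\pi_lz_l$. The sequences $z$ and $\pi$ are similarly ordered, so Chebyshev's sum inequality gives
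$$m^{-1}\sum z_l\le\sum\pi_lz_l\le\sum w_l\le1.$$
By the inequality of arithmetic and geometric means, $\prod z_l\le1$. The product of the ordinary weights is thus at most $e^{o(k)}\prod\pi_l$.

Now fix $j_0$ and the partition into classes, and integrate these bounds, which do not involve $\rho$.

- By (B5), the integral of $\prod\pi_l$ over $[0,k^{1/20}]^m$ is at most $k^2\gamma^{-m}/m!\le k^{2+2(k-m)}\gamma^{-k}/k!$. This bound also holds if $m=0$.
- Each exceptional coordinate contributes at most $k^{1/20}$.
- Each small coordinate contributes at most $k^{-3}$, because its weight is at most $k^C\exp(-k^{\varepsilon/4}/2-x_j^2/64)$.

Each small index therefore carries a net factor at most $1/k$. Summing over the possible small sets costs at most $(1+1/k)^k\le e$. The choices of $j_0$ and of the exceptional set, together with their factors, cost $k^{O(k^{1-\varepsilon})}=e^{o(k)}$. This proves (B6).

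Next let $I(q)=\phi(\Phi^{-1}(q))$. This function is concave, is symmetric about $1/2$, and satisfies

$$
I(q)\le q\sqrt{2\log(1/q)}\le bq\,(sq)^{-1/b^2}.
$$

The last step uses $\sqrt y\le e^{(y-1)/2}$. Jensen's inequality gives $F_x'\le I(F_x)$. Substituting $q=1-F_x(\rho)$, we obtain for every $x$

$$
\int F_x^{\,s-k}(F_x')^kd\rho\le b^{k-1}\int_0^\infty e^{-(s-k)q}q^{k-1}(sq)^{-(k-1)/b^2}dq\le e^{o(k)}\frac{b^{k-1}(k-1)!}{s^k}.
$$

With (B6), this bounds the part $|\rho|\le2b$ of (B1) by $e^{o(k)}s^{-k}(\tau/\gamma)^{k-1}$.

For $|\rho|>2b$, splitting according to whether $|M|\le|\rho|L/10$ gives $F_x'\le e^{-\rho^2/4}$. Also (B3) gives $\int_X\prod w_j\,dx\le(C|\rho|)^k$. This part of (B1) is therefore at most $L^{1-k}s^{-3k/2}\le s^{-k}(\tau/\beta)^{k-1}$. Since $\varepsilon$ was arbitrary, the lemma follows. $\Box$

## APPENDIX C

This appendix proves Lemma 3.4, with the notation of Appendices A and B. All corners considered are balanced, so all indices are regular and $L\asymp N/\sqrt k$. From $k\asymp k_*$ we get $\min(N,b)\le Ck^2$, and

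$$
k^3\le Cb^2,\qquad b\le Ck^2\max(1,\tau).\tag{C1}
$$

In particular, (A1) gives $\mathbb P(\mathcal H^c)\le s^{-3k}$.

Let $y,y'$ be vectors of the form $n-e_j$, possibly for different balanced corners. We have $y=(N-1)\hat y/|\hat y|_1$ and $|\hat y|_1\ge c\sqrt k$, and likewise for $y'$. It follows that $|y-y'|\le CL|\hat y-\hat y'|$. So (A2) gives

$$
\mathbb P(\text{a given row is high for both $\hat y$ and }\hat y')\le s^{-1}b^{11}e^{-c\tau^2|y-y'|^2}.\tag{C2}
$$

**One corner**

We show that, uniformly over balanced corners,

$$
\mathbb P(n\text{ stable})\ge e^{-o(k)}s^{-k}\theta(n)^{k-1}.\tag{C3}
$$

*Case 1:* $\tau\ge C_0\beta$, where $C_0\ge1$ is a sufficiently large constant. By (C1) and (C2), two of the $v_j$ share a best reply with probability at most $\mathbb P(\mathcal H^c)+k^2b^{11}e^{-c\tau^2}=o(1)$. Then (2.2) gives (C3).

*Case 2:* $\tau<C_0\beta$. Put $\gamma=\max(\beta,\tau)$, so that $\theta(n)=\tau/\gamma$. Fix $B>0$, and let $\mathcal U$ be the set of $t$ with

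$$
\max_jx_j\le B/\gamma,\qquad q:=1-F_x(\rho)\in[k/s,(k+1)/s].
$$

The function $F_x$ is the distribution function of $\xi+M/L$. Since $L\ge b/(C_0\beta)$, we have $\mathbb P(|M|>L\sqrt b)\le s^{-2}$. Using $\phi(y)\ge y(1-\Phi(y))$, we find on $\mathcal U$ that

$$
\rho=b+O(\sqrt b),\qquad F_x'(\rho)\ge(1-o(1))bq.\tag{C4}
$$

In particular $r=(1+o(1))\tau$.

Let $Q_0$ be the law of $g$ reweighted by $\exp(r\max_ig_i)$. On $\mathcal G$ we have
$$rM-M^2/2L^2=r\max_ig_i+O(1).$$
Both $Q$ and $Q_0$ give $\mathcal G$ probability $1-o(1)$, since (B2) holds for both. Hence events of vanishing $Q_0$-probability have vanishing $Q$-probability.

Under $Q_0$, the maximum of the $g_i$ has density proportional to $\phi(y-r)\Phi(y)^{k-1}$. The logarithm of this density has second derivative at most $-1$, so the maximum is within $O(1)$ of the mode in probability. The mode solves
$$y-r=(k-1)\phi(y)/\Phi(y),$$
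so it lies between $\max(r,(1-o(1))\beta)$ and $\max(r+1,\beta)$.

A given index $j$ attains this maximum with $Q_0$-probability $1/k$. Otherwise $g_j$ is a standard normal variable conditioned to lie below the maximum. Thus, for each $j$, the following hold with $Q$-probability $1-o(1)$:

$$
\mathcal G,\qquad J\ne j,\qquad g_J=(1+o(1))\gamma,\qquad|g_j|\le\sqrt\gamma.
$$

Since $|\Delta|\le B/\gamma$, the exponent in (B4) equals $\gamma\Delta+o(1)$ on this event. Multiply (B4) by $e^{-\gamma\Delta}$ and sum over $l\ne j$. With $\pi$ defined on all $k$ indices, this gives, uniformly on $\mathcal U$,

$$
w_j\ge(1-o(1))\pi_j.\tag{C5}
$$

A uniform point of the simplex is a normalized vector of independent standard exponentials. So the region $\max x_j\le B/\gamma$ carries at least a fraction $c_B^k$ of (B5), where $c_B$ is the probability that a standard exponential lies in $[e^{-B/2},e^{B/2}]$. Moreover,

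$$
\int_{k/s}^{(k+1)/s}(1-q)^{s-k}q^{k-1}dq\ge e^{-o(k)}(k-1)!\,s^{-k}.
$$

Substituting (C4) and (C5) in (B1) yields

$$
\mathbb P(n\text{ stable},\ t\in\mathcal U)\ge e^{-o(k)}c_B^k\,s^{-k}\theta(n)^{k-1}.\tag{C6}
$$

As $B\to\infty$ we have $c_B\to1$, and (C3) follows.

**Corners with the same support: proof of (*i*)**

Call a stable balanced corner $n$ *localized* if every stable balanced $n'$ with the same support satisfies $|n'-n|<k^{1/4}$. An integer vector of length less than $k^{1/4}$ has $\ell^1$ norm less than $\sqrt k$. A support therefore carries at most $(2k+1)^{\sqrt k}=e^{o(k)}$ localized corners. It suffices to prove (C3) for the event that $n$ is stable and localized.

*Case 1:* $\tau\ge1$. Then $N\le b\sqrt k\le b^2$, so there are at most $b^{2k}$ candidates for $n'$. If $\mathcal H$ holds and both corners are stable, each row $j\in T$ is high for the directions of both $n-e_j$ and $n'-e_j$. By (C1), (C2) and the independence of rows,

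$$
\mathbb P(n\text{ stable but not localized})\le\mathbb P(\mathcal H^c)+\left(s^{-1}b^{13}e^{-c\tau^2\sqrt k}\right)^k\le2(ks)^{-k}.
$$

This is negligible compared with (C3), since $\theta(n)\ge1/\beta$.

*Case 2:* $\tau<1$, so that $b\le Ck^2$. Condition on stability and on a value $t\in\mathcal U$. By (C6), it suffices to show for each fixed $B$ that $n$ is localized with conditional probability $1-o(1)$, uniformly in $t$.

The rows remain independent. Row $j\in T$ is Gaussian on the hyperplane $\sigma_j=t_j$, further conditioned on $\sigma_l<t_l$ for $l\ne j$. The probability of this further condition is $\partial_jF(t)$ divided by the density of $\sigma_j$ at $t_j$. The numerator is at least $cbq/(kL)$, by (C4) and (C5). The denominator is at most $I(q)/L\le bq/L$, because $\mathbb P(\sigma_j>t_j)\le q$. So the further condition has probability at least $c/k$.

Before the further conditioning, row $j$ has mean $\zeta_jv_j$, where

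$$
\zeta_j=\frac{t_j(1-u_j/L)}{|v_j|^2}=\frac\rho L+O\!\left(\frac b{L^2}\right).
$$

Thus $a_{jl}-a_{jj}$ has mean $\zeta_j(n_l-n_j+1)=O(b)$ and variance at most $2$. The sum of this mean and the mean of $a_{lj}-a_{ll}$ is $O(b/L)=O(1)$. A union bound shows that, even after the further conditioning, all these differences are within $5\beta$ of those means with probability $1-o(1)$. In that event,

$$
a_{jl}+a_{lj}-a_{jj}-a_{ll}\le11\beta,\qquad|a_{jl}-a_{jj}|\le Cb\qquad(j,l\in T).\tag{C7}
$$

Let $d\in\mathbb R^k$ be nonzero with $\sum d_j=0$, and put
$$\omega(d)=\max_{j,l\in T}|(Ad)_j-(Ad)_l|.$$
Condition (2.1) confines $(An)_j-(An)_l$ to an interval of length $a_{jl}+a_{lj}-a_{jj}-a_{ll}$ that does not depend on $n$. This is the two-sided inequality of [1]. So under (C7), if $n+d$ is also stable with support $T$, then $\omega(d)\le11\beta$. Also, (C7) gives $|(Ad)_j|\le k^3|d|$ for $j\in T$ and every $d$ with sum zero.

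We claim that for each fixed such $d$, conditionally,

$$
\mathbb P(\omega(d)\le12\beta)\le(C\beta^2/|d|)^{k-1}.\tag{C8}
$$

Let $j_*$ maximize $|d_j|$, and take $j\ne j_*$. Set the $j$th coordinate of $d$ to zero, and normalize the longer of its positive and negative parts. This gives a unit vector $h\ge0$ with $h_j=0$ and $|h\cdot d|\ge|d|/2$. Put
$$h'=h-\frac{n\cdot h}{N-1}\mathbf 1.$$
Then

$$
h'\cdot v_j=0,\qquad h'\cdot v_l=-h_l\le0,\qquad h'\cdot d=h\cdot d,\qquad|h'|\le C.
$$

On each line parallel to $h'$, the coordinate $y=a\cdot h'/|h'|$ of row $j$ is therefore a standard normal variable restricted to an interval $(y_0,\infty)$, with $y_0\ge-\infty$. The density of such a variable is at most $1+\mathbb E|y|$. Averaged over the lines, $\mathbb E|y|\le C\beta$, because the further condition has probability at least $c/k$. Hence $(Ad)_j$ has density at most $C\beta/|d|$. Conditioning on row $j_*$ and using independence proves (C8).

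We now sum over $d$. Put $D=k^{5k}$. The number of integer vectors with sum zero and $\ell\le|d|\le2\ell$ is at most $[C(1+\ell/\sqrt k)]^{k-1}$. By (C8), each dyadic shell between $k^{1/4}$ and $D$ contributes at most $(C\beta^2k^{-1/4})^{k-1}$. There are $O(k\log k)$ shells, so their total is $o(1)$.

If $|d|>D$ and $\omega(d)\le11\beta$, rescale $d$ to length $D$. Under (C7), some point of a fixed $k^{-3}$-net of that sphere then has $\omega\le12\beta$. The sphere has dimension $k-2$, so the net may be chosen with at most $(CDk^3)^{k-2}$ points. By (C8), this possibility has probability at most $(C\beta^2k^3)^k/D=o(1)$. This proves (*i*).

**Overlapping supports: proof of (*ii*)**

On each support, divide the values of $n/N$ into cubes of side $b^{-5}$. Choose one balanced representative from each cube that contains one. There are at most $b^{6k}$ representatives.

Replacing a corner by its representative changes each $\hat v_j$ by at most $4kb^{-5}$. On $\mathcal H$ it changes each $(A\hat v_j)_j$ by at most $4k^{3/2}b^{-3}=o(1/b)$. So on $\mathcal H\cap E_T$ there is a representative for which every row $j\in T$ is high for $\hat v_j$.

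Balanced corners with different supports are at distance at least $N/(\Lambda k)$. Let $T\ne T'$ intersect, and put $m=|T\cup T'|$. Apply (C2) to one common row, and (A2) with $v=v'$ to the other $m-1$ rows. This gives

$$
\mathbb P(\mathcal H\cap E_T\cap E_{T'})\le b^{12k}(b^{11}/s)^me^{-cb^2/k}.
$$

There are at most $s^m$ pairs with a given $m$. The sum in (*ii*) is therefore at most
$$kb^{34k}e^{-cb^2/k}+s^{2k}\,\mathbb P(\mathcal H^c).$$
This tends to zero, because $k\le Cb^{2/3}$. $\Box$

## APPENDIX D

This appendix proves Lemma 3.5.

**Proof:** On $\mathbb R_+^k$ put $\|y\|=\max(|y|_1/N,|y|/R)$. The summand is then $\|n\|^{1-k}$. Let $\Omega=\{y\in\mathbb R_+^k:\|y\|\le1\}$, and write $\mu_1=N/k^2$ and $\mu_2=R/k^{3/2}$.

Points $y=kx$ of $\Omega$ satisfy $\sum x_j\le k\mu_1$ and $\sum x_j^2\le k\mu_2^2$. Bounding the indicator of $\Omega$ by an exponential and using (3.1) gives

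$$
\operatorname{vol}\Omega\le[k\,\Gamma(\mu_1,\mu_2)]^k\le k!\,\nu(k)^k.
$$

The cubes $n-[0,1)^k$ are disjoint and lie in the slab $\{y\ge0:N-k<|y|_1\le N\}$. On each of them $\|y\|\le\|n\|$. So the sum is at most the integral of $\|y\|^{1-k}$ over the slab.

Use polar coordinates for $\|\cdot\|$, in which the angular measure has total mass $k\operatorname{vol}\Omega$. If $\|y\|=1$ then $|y|_1\ge\min(N,R)\ge1$, so each ray meets the slab in a radial interval of length at most $k$. The integral is at most $k^2\operatorname{vol}\Omega$, which proves the upper bound.

For the lower bound, note that $\min(\mu_1,\mu_2)\asymp1$. Replace $(\mu_1,\mu_2)$ by $(\min(\mu_1,\mu_2),\min(\mu_2,\sqrt2\mu_1))$. By (3.2) this leaves $\Gamma$ unchanged, and the new pair lies in a compact subset of $(0,\infty)^2$. By compactness we may assume that it converges.

Truncate the maximizing density of the limit to a compact subinterval of $(0,\infty)$, renormalize it, and contract it slightly. This gives a density $f$ that satisfies both moment constraints strictly, with entropy as close as we wish to the maximum. Apply the law of large numbers to $x$, $x^2$ and $\log f(x)$ under $f$. It yields a set $\Omega'\subset\Omega$, on which the ratios of coordinates are bounded by a constant, with

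$$
\operatorname{vol}\Omega'\ge[(1-\varepsilon/2)\,k\,\Gamma]^k.
$$

Let $H$ be the radial projection of $\Omega'$ onto $|y|_1=N$, with measure $dy_1\cdots dy_{k-1}$. On $H$ we have $N/\|y\|\le\min(N,R\sqrt k)\le Ck^2$. Therefore

$$
\operatorname{vol}\Omega'\le\frac Nk\int_H\|y\|^{-k}\le Ck\int_H\|y\|^{1-k}.
$$

Round down the first $k-1$ coordinates of $y\in H$, and adjust the last so that the sum remains $N$. The resulting corner satisfies $|n-y|\le2k$. Since $N\ge ck^2$, it is balanced for a suitable fixed $\Lambda$, and $\|n\|\le(1+Ck^{-1/2})\|y\|$. Each corner arises from a set of measure at most one. The balanced corners thus contribute at least $e^{-o(k)}\operatorname{vol}\Omega'$, and Stirling's formula gives the stated bound. $\Box$
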